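# On the volume bias and sample complexity of the ML estimate and its dilations for a symmetric convex domain in $R^k$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex body in $R^k$, invariant under permutations and sign changes of the coordinates, is to be estimated from $n$ uniform points. The loss is a normalized symmetric difference, the accuracy is fixed, and $k$ is large. We show that the maximum likelihood estimate over this class requires $\exp(\Theta(k^{1/3}))$ points in the worst case, and already at the $L_p$ ball for each fixed $1<p<\infty$. At these balls we find the exact order of the bias of its log volume when $\log n=o(k^{1/3})$. We then construct a body at which every dilation of the estimate still requires $\exp(\Omega(k^{1/3}))$ points, even if the factor is chosen with knowledge of the body. In contrast, the minimax and worst-case Bayes sample sizes are $\exp(\Theta(k^{1/5}))$.

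*Keywords and phrases:* Bayes risk, convex hull, dilation, high dimension, lower bound, maximum likelihood, symmetric norm.

## 1. Introduction

A set often has to be recovered from points scattered inside it. The set may be a habitat, or the region of covariate values on which a fitted model can be trusted. When the set is convex, the maximum likelihood (ML) estimate is the convex hull of the points. The hull is too small, and the customary remedy is to dilate it. See Ripley and Rasson (1977), Moore (1984), and Baldin and Reiß (2016). In a fixed dimension the hull already attains the minimax rate; see Korostelev and Tsybakov (1993) and Brunel (2018).

High dimensions are less favorable. Exponentially many points are needed for their hull to fill half of a Euclidean ball (Elekes (1986)). No method learns a general convex body from $\exp(o(\sqrt k))$ points (Goyal and Rademacher (2009)), and polynomially many points do not determine even its volume (Eldan (2011)).

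Tsai and DasGupta (2004) took the domain to be a centered ball $B_{p,r}=\{x:\|x\|_p\le r\}$. They considered the ML estimate, Bayesian estimates, and a combined estimate that adjusts the ML estimate to an estimated volume. Two of their findings prompt this article. First, a large dimension does no harm to the estimation of a finite $p$ when $r$ is known. Second, in their simulations the combined estimate performed best, and it acted essentially as a dilation of the ML estimate.

We ask how far these findings extend when the symmetry is kept and the formula for the boundary is dropped. Let $\mathcal K_k$, $k\ge2$, be the class of convex bodies in $R^k$ that are invariant under permutations and sign changes of the coordinates. It contains $B_{p,r}$ for $1\le p\le\infty$. We observe independent uniform points $X_1,\dots,X_n$ from an unknown $K\in\mathcal K_k$. With $\lambda$ denoting Lebesgue measure, the loss of a measurable set $A$ is

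$$\ell(A,K)=1-\frac{\lambda(A\cap K)}{\max\{\lambda(A),\lambda(K)\}}.$$

This is the total variation distance between the two uniform laws. It satisfies $\ell\le\lambda(A\triangle K)/\lambda(K)\le2\ell/(1-\ell)$.

There are reasons to expect symmetry to help. Each observation yields $2^kk!$ points of $K$. Rudelson (2016) proved that at Banach–Mazur distance 2 the metric entropy of $\mathcal K_k$ is only $\exp(O(\log^2k))$. Our loss, however, is sensitive to dilations by $1+1/k$. Xu and Samworth (2021) obtained dimension-free rates for log-concave densities whose level sets are dilates of a known body, whereas here the body is the unknown. We know of no earlier determination of the sample sizes needed in $\mathcal K_k$. A related failure of least squares, for support function data in a fixed dimension, was found by Kur, Rakhlin and Guntuboyina (2020).

Our results, for fixed accuracy and large $k$, are as follows. Theorem 1 evaluates the volume bias of the ML estimate over $\mathcal K_k$ and shows that the bias disappears, in the worst case, when $\log n$ is of order $k^{1/3}$. Theorem 2 supplies the benchmark: for the best estimates the order is $k^{1/5}$. Theorem 3 constructs a body at which no dilation improves the order $k^{1/3}$. Thus no power of the optimal sample size suffices for the ML estimate or for any volume correction by dilation.

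## 2. Estimation

The likelihood of $K$ is $\lambda(K)^{-n}$ if $K$ contains the sample, and zero otherwise. The ML estimate over $\mathcal K_k$ is therefore

$$H_n=\text{the convex hull of all signed permutations of }X_1,\dots,X_n.$$

It lies inside $K$, so $\ell(H_n,K)=1-\lambda(H_n)/\lambda(K)$. By a *combined estimate* we mean a dilation $sH_n$, where $s>0$ may be chosen in any manner. The *Bayes risk* of a prior is the infimum of $E\ell(\hat K,K)$ over all set estimates $\hat K$, convex or not.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. We use two standard facts.

* **Bounded differences** (McDiarmid (1989)). If changing one of $r$ independent arguments changes $f$ by at most $a$, then $P(|f-Ef|\ge u)\le2\exp(-2u^2/(ra^2))$.
* **Log-concave densities** (Lovász and Vempala (2007), Section 5). On $R$, a log-concave density with mean zero and variance one is at most 1 and has uniformly exponential tails. On $R^2$, one with mean zero and identity covariance is at most $C$ everywhere and at least $c$ on the centered disc of radius $1/9$.

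It is convenient to work with spacings. Let $x_1^*\ge\dots\ge x_k^*$ be the ordered absolute values of the coordinates of $x$, put $x_{k+1}^*=0$, and set $y_i=x_i^*-x_{i+1}^*$. Write the norm with unit ball $K$ as $\|x\|_K=N(y)$. The map $x\mapsto y$ is piecewise linear with unit Jacobian and is $2^kk!$-to-one almost everywhere. A uniform point of $K$ thus becomes a uniform point of $K^+=\{y\ge0:N(y)\le1\}$.

Let $\mathcal C$ be the cone of vectors $W\in R^k$ whose increments $w_i=W_i-W_{i-1}$, with $W_0=0$, satisfy $w_1\ge\dots\ge w_k\ge0$. For such vectors,

$$w_i\le W_i/i,\qquad W_i\le W_j\le(j/i)W_i\quad(i\le j).\tag{1}$$

For nonzero $W\in\mathcal C$, the function $\langle W,y\rangle=\sum w_ix_i^*$ is a symmetric norm of $x$. By duality and rearrangement, every $N$ is a maximum of such functions. Hence $N$ is convex and coordinatewise nondecreasing, and $\nabla N\in\mathcal C$ almost everywhere.

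For $j\ge1$ put $S_j(y)=\sum_i\min(i,j)y_i$. Each $\langle W,y\rangle$ with $W\in\mathcal C$ is a nonnegative combination of $S_1,\dots,S_k$. So for every symmetric norm,

$$S_j(y)\le S_j(y')\text{ for all }j\le k\quad\Longrightarrow\quad N(y)\le N(y').\tag{2}$$

**Lemma 1.** *Let $K\in\mathcal K_k$. Let $Y$ be uniform on $K^+$, or have density proportional to $e^{-N}$ on the positive orthant. Put $\mu_i=EY_i$.*

(i) *For $i\le j$, $\mu_j\le\mu_i\le(j/i)\mu_j$.*

(ii) *The density of $Y_i$ is at most $1/\mu_i$, and $\operatorname{Var}(\sum a_iY_i)\le C\sum a_i^2\mu_i^2$ for all real $a_i$.*

(iii) *Suppose the density is proportional to $e^{-N}$. Let $R\subset\{1,\dots,k\}$, and let $h$ be a bounded measurable function that is unchanged when the coordinates in $R$ are multiplied by a common positive factor. Then $E[h(Y)\sum_{i\in R}Y_i\partial_iN(Y)]=|R|\,Eh(Y)$.*

*Proof.* Consider the density proportional to $\exp(-N^q)$, $q\ge1$, and put $W=\nabla(N^q)(Y)\in\mathcal C$. For $i<j$, integration by parts gives $E[Y_iY_jW_i]=\mu_j$ and $E[Y_iY_jW_j]=\mu_i$. Now (1) gives (i), on taking $q=1$ or letting $q\to\infty$.

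The density $f$ of $Y_i$ is nonincreasing and log-concave. Its survival function is log-concave, hence at most $e^{-f(0)t}$. Thus $f(0)\le1/\mu_i$. Log-concavity also gives $EY_i^2\le C\mu_i^2$. Theorem 1.1 of Klartag (2013) states that

$$\operatorname{Var}F(Y)\le4\sum_iE[Y_i^2(\partial_iF(Y))^2]$$

for integrable, locally Lipschitz $F$, whenever $Y$ has density $e^{-\Psi}$ on the orthant and $\Psi(t_1^2,\dots,t_k^2)$ is convex, with the value $+\infty$ allowed. Our $\Psi$ is convex and nondecreasing, so this applies and proves (ii).

For (iii), multiply the coordinates in $R$ by $t$ inside $N$ in the integral $\int he^{-N}$. This multiplies the integral by $t^{-|R|}$. Differentiate at $t=1$. □

The next lemma counts the typical values of a random integer vector. Put $\chi(t)=\log(1+t)+t\log^+(1/t)$.

**Lemma 2.** *Let a finite index set be divided into groups, and let $t_j>0$ be constant on each group. For $0<\eta<1$ there is a set $\mathcal A$ of at most $\exp(C\eta^{-1}\sum_j\chi(t_j))$ integer vectors with the following property. Suppose that a random integer vector $\alpha$ satisfies*

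$$P(|\alpha_j|\ge r)\le I_jr^{-1/2}\qquad(r=1,2,\dots),$$

*and that on each group the average of the $I_j$ is at most $t_j$. Then $P(\alpha\in\mathcal A)\ge1-\eta$.*

*Proof.* Put $\Lambda=\sum\chi(t_j)$. Let $\pi(\alpha)=\prod\pi_j(\alpha_j)$, where $\pi_j(0)=1$ and $\pi_j(r)=\min(1,t_j)r^{-2}$ for $r\ne0$. Then $\pi\le1$ and $\sum_\alpha\pi(\alpha)\le e^{C\Lambda}$. Also,

$$E\log\frac1{\pi_j(\alpha_j)}\le I_j\log^+\frac1{t_j}+2\int_0^\infty\min(1,I_je^{-s/2})\,ds\le I_j\log^+\frac1{t_j}+C\log(1+I_j).$$

By concavity in $I_j$, we get $E\log(1/\pi(\alpha))\le C\Lambda$. Take $\mathcal A=\{\pi\ge e^{-C\Lambda/\eta}\}$ and apply Markov's inequality. □

We will use Lemma 2 together with the following bound, valid for $a>0$ and fixed $A>0$:

$$\sum_{M=1,2,4,\dots}M\,\chi\Big(A\big[(a/M)^{5/4}+(a/M)^4\big]\Big)\le C_A\,a.\tag{3}$$

Indeed, the terms are $O(M\log(2a/M))$ for $M\le a$ and $O(a(a/M)^{1/4}\log(2M/a))$ for $M>a$.

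## 3. Sample complexity of the estimates

Throughout this section,

$$L=\max(\log n,\,k^{1/5}),\qquad \Delta=\sqrt k\,L^{-3/2}.$$

Note that $\Delta\le k^{1/5}\le L$, and that $\Delta=1$ when $\log n=k^{1/3}$.

### 3.1. Volume bias and sample complexity of ML estimate

**Theorem 1.**

(i) *Let $0<\eta<1$ and $k\ge k_\eta$. For every $n\ge1$ and every $K\in\mathcal K_k$, with probability at least $1-\eta$,*

$$\log\frac{\lambda(K)}{\lambda(H_n)}\le\eta+C_\eta\Delta.$$

(ii) *Let $1<p<\infty$, $k\ge k_p$ and $1\le n\le e^k$. If $K=B_{p,r}$, then*

$$E\,\frac{\lambda(H_n)}{\lambda(K)}\le\exp(-c_p\Delta).$$

At these balls the logarithm of the volume ratio is therefore of exact order $\Delta$, in probability, as $k\to\infty$ with $\log n=o(k^{1/3})$.

For part (i), we divide most of $K^+$ into cells such that a single observation in a cell forces a slightly contracted copy of that cell into $H_n^+$.

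**Lemma 3.** *Let $K\in\mathcal K_k$, $0<\eta<1$ and $\eta\le\delta\le k^{1/4}$. There are at most $\exp(C_\eta k^{1/3}\delta^{-2/3})$ disjoint cells in $K^+$, carrying a fraction at least $1-\eta$ of its volume, with the following property. If the cells that contain an observation carry a fraction $F$ of the volume, then $\lambda(H_n)\ge e^{-\delta}F\lambda(K)$.*

*Proof.* Let $Y$ be uniform on $K^+$, and let $J$ range over the powers of two not exceeding $k$.

**Step 1:** We define the contraction. Put $(Ty)_i=e^{-\tau_i}y_i$, where $\tau_i=\delta/(4i^{3/4}k^{1/4})$. Then $\tau_i\le1$ and $\det T\ge e^{-\delta}$.

Let $Z_J=\sum_{J/2<i\le J}Y_i$. By Lemma 1 and Chebyshev's inequality, $P(Z_J<J\mu_J/4)\le C/J$. Since $Z_J\ge Y_J$, we also have $P(Z_J<tJ\mu_J)\le tJ$. Use the first bound for $J\ge C/\eta$ and the second for the remaining $J$. It follows that, with probability at least $1-\eta/2$, $Z_J\ge c_\eta J\mu_J$ for all $J$. On this event, for $J\le j\le2J$,

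$$S_j(Y)-S_j(TY)\ge\frac12\sum_{J/2<i\le J}i\tau_iY_i\ge h_J,\qquad h_J:=c_\eta\delta J^{5/4}k^{-1/4}\mu_J.\tag{4}$$

**Step 2:** We label each point by rounding certain linear statistics. For each $J$ these are $S_J$, $S_{2J}$, and, for every dyadic subinterval $[l,l+b]$ of $[J,2J]$ with $b\ge2$,

$$S_{l+b/2}-\frac{S_l+S_{l+b}}2=\frac12\sum_{l<i<l+b}\min(i-l,\,l+b-i)\,y_i.\tag{5}$$

Here $y_i=0$ for $i>k$. Put $b_J=(h_J/\mu_J)^{2/3}$. Assign the mesh $h_J/2$ to $S_J$ and $S_{2J}$, and assign the mesh

$$\frac{h_J}{14}\min(b/b_J,\,b_J/b)^{1/2}$$

to (5). Center each statistic at its mean, divide by its mesh, and round to the nearest integer. The resulting vector $\alpha$ is the label.

By successive midpoint interpolation, each $S_j$ with $J\le j\le2J$ is a convex combination of $S_J$ and $S_{2J}$ plus, for each $b$, one statistic (5) with a coefficient in $[0,1]$. The meshes for (5) sum over $b$ to less than $h_J/2$. Two points with the same label therefore satisfy

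$$|S_j(y)-S_j(y')|\le h_J\qquad(J\le j\le2J).\tag{6}$$

**Step 3:** We count labels. By Chebyshev's inequality, the hypothesis of Lemma 2 holds with $I_j$ equal to four times the variance divided by the squared mesh. By Lemma 1, the variance of (5) is at most $Cb^3\mu_J^2$, which gives

$$I_j\le C\big[(b/b_J)^2+(b/b_J)^4\big].$$

There are $M=J/b$ such statistics of length $b$, and $b/b_J=a/M$ with $a=J/b_J$. For $S_J$ and $S_{2J}$, Lemma 1 gives $I_j\le C_\eta k^6$. By (3), we may choose the $t_j$ so that

$$\sum_j\chi(t_j)\le C_\eta\log^2k+C\sum_J\frac J{b_J}\le C_\eta\log^2k+C_\eta\delta^{-2/3}\sum_J(Jk)^{1/6}\le C_\eta k^{1/3}\delta^{-2/3}.$$

The last inequality uses $\delta\le k^{1/4}$. Apply Lemma 2 with $\eta/2$. For each label in $\mathcal A$, take as a cell the points of $K^+$ that have this label and satisfy (4).

If $y$ shares a cell with an observed point $y'$, then (4) and (6) give $S_j(Ty)\le S_j(y')$ for all $j\le k$. By (2), applied to the norm of $H_n$, we get $Ty\in H_n^+$. The bound on $\det T$ finishes the proof. □

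*Proof of Theorem 1(i).* Apply Lemma 3 with $\eta'=\eta^2/8$ in place of $\eta$ and with $\delta=\eta/2+A\Delta$. Choose $A=A_\eta$ so large that the number $D$ of cells is at most $e^{L/2}$. For large $k$, we have $\delta\le k^{1/4}$ and $De^{-L}\le\eta'$.

Suppose $L=\log n$. A cell of probability $q$ is empty with probability $(1-q)^n$, and $q(1-q)^n\le1/n$. Hence $E(1-F)\le\eta'+D/n\le2\eta'$. With probability at least $1-\eta$ we then have $F\ge1-\eta/4$, and the log ratio is at most $\eta+A\Delta$.

Otherwise $L=\Delta=k^{1/5}$. Except with probability $\eta'+De^{-L}\le\eta$, the first observation falls in a cell of probability at least $e^{-L}$. The log ratio is then at most $\delta+\Delta$. □

*Proof of Theorem 1(ii).* In this proof, constants may depend on $p$. We separate a fresh uniform point $X$ from the sample by a symmetric convex function.

**Step 1:** By scaling, take $K=\{\|x\|_p^p\le k/p\}$. Let $\nu_p$ be the product law with density proportional to $\exp(-\|x\|_p^p)$. The density of the uniform law on $K$ with respect to $\nu_p$ is at most

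$$\Gamma(1+k/p)\,e^{k/p}(k/p)^{-k/p}\le C\sqrt k.$$

For the rest of the paper, fix a nonzero $C^2$ function $\varphi$ supported in $[1/4,3/4]$, with $\varphi(1-t)=-\varphi(t)$ and $|\varphi|,|\varphi'|,|\varphi''|\le1$. For a large integer $m\le k$, put $\varphi_l(t)=\varphi(m(t-1)-l+1)$, $1\le l\le m$. These functions have disjoint supports in $[1,2]$. Define

$$U_l(x)=\sqrt{m/k}\,\sum_{i=1}^k\big(\varphi_l(|x_i|)-E_{\nu_p}\varphi_l(|x_i|)\big).$$

Under $\nu_p$, the density of $|x_i|$ is bounded above and below on $[1,2]$. So $EU_l^2\ge c$ and $EU_l^4\le C(1+m/k)\le C$. By Hölder's inequality, $E|U_l|\ge3c_0$ for some $c_0>0$.

Let $\theta\in\{-1,1\}^m$. Changing one coordinate of $x$ changes $\|U\|_1$ and $\langle\theta,U\rangle$ by at most $2\sqrt{m/k}$. By bounded differences,

$$\nu_p(\|U\|_1<2c_0m)\le2e^{-cm},\qquad\nu_p(\langle\theta,U\rangle>c_0m)\le2e^{-cm}.\tag{7}$$

**Step 2:** For $a=c/m^2$ with $c$ small, the function $t^p+a\sum_l\theta_l\varphi_l(t)$ is convex and increasing on $[0,\infty)$. Hence

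$$F_\theta(x)=\|x\|_p^p+\beta\langle\theta,U(x)\rangle,\qquad\beta=a\sqrt{k/m},$$

is convex and invariant under signed permutations. Put $G=\beta c_0m=c\sqrt k\,m^{-3/2}$. Let $\theta$ be the vector of signs of $U(X)$. It is independent of the sample. By (7), except with probability $C\sqrt k\,(n+1)e^{-cm}$,

$$\max_{H_n}F_\theta\le k/p+G,\qquad F_\theta(X)\ge\|X\|_p^p+2G.$$

Furthermore, $P(\|X\|_p^p\le k/p-G)=(1-pG/k)_+^{k/p}\le e^{-G}$. It follows that

$$E\frac{\lambda(H_n)}{\lambda(K)}=P(X\in H_n)\le\exp(-c\sqrt k\,m^{-3/2})+C\sqrt k\,(n+1)e^{-cm}.\tag{8}$$

**Step 3:** Suppose first that $L\le c'k$, with $c'$ small. Take $m=\lceil CL\rceil\le k$, so that the last term of (8) is at most $e^{-2L}$. Since $1/k\le\Delta\le L$ and $L\ge k^{1/5}$, the right side is at most $e^{-c\Delta}(1+e^{-L})\le e^{-c\Delta/2}$ for large $k$.

It remains to treat $c'k<L\le k$, where $\Delta$ is of order $1/k$. Take $m=Ak$ for a large integer constant $A$, and divide $[1,2]$ into $m$ equal intervals. Replace $\varphi$ by a nonnegative $C^2$ function supported in $[0,1]$, bounded by 1 and equal to 1 on $[1/4,3/4]$. Let $E_X$ be the set of intervals whose middle half contains some absolute coordinate of $X$. Under $\nu_p$, its size has mean at least $ck$, uniformly in $A\ge1$. By bounded differences, $|E_X|\ge2c_2k$ except with probability $C\sqrt k\,e^{-ck}$, where $c_2$ does not depend on $A$.

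Put $V(x)=\sum_i\sum_{l\in E_X}\varphi_l(|x_i|)$, so that $V(X)\ge|E_X|$. The intervals in $E_X$ have total length at most $1/A$. Given $X$, we therefore have $\nu_p(V>c_2k)\le2^k(C/A)^{c_2k}\le e^{-2k}$ for large $A$. Repeat Step 2 with the convex function $\|x\|_p^p+cm^{-2}V(x)$ and with $G=cc_2k/m^2$. This gives $P(X\in H_n)\le e^{-c/k}+C\sqrt k\,e^{-ck}\le e^{-c''\Delta}$. □

**Corollary 1.** *Fix $0<\varepsilon<1$ and $1<p<\infty$, and let $k$ be sufficiently large. If $\log n\ge C_\varepsilon k^{1/3}$, then $E\ell(H_n,K)\le\varepsilon$ for every $K\in\mathcal K_k$. If $\log n\le c_{\varepsilon,p}k^{1/3}$ and $K=B_{p,r}$, then $E\ell(H_n,K)\ge1-\varepsilon$.*

*Proof.* In the first case $\Delta\le C_\varepsilon^{-3/2}$; apply part (i) with $\eta=\varepsilon/3$. In the second, $\Delta\ge\min(k^{1/5},c_{\varepsilon,p}^{-3/2})$; apply part (ii). □

### 3.2. Sample complexity of Bayesian estimates

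To judge the ML estimate, we need to know what other methods can achieve.

**Theorem 2.** *Let $0<\varepsilon<1$.*

(i) *If $\log n\ge C\varepsilon^{-2}k^{1/5}$, there is an estimate $\hat K\in\mathcal K_k$ with $E\ell(\hat K,K)\le\varepsilon$ for all $K\in\mathcal K_k$. In particular, every prior has Bayes risk at most $\varepsilon$.*

(ii) *Let $k\ge k_\varepsilon$ and $k^{-1/3}\le\rho\le1$. There is a prior on finitely many $K\in\mathcal K_k$, all satisfying $B_{\infty,1/(1+\rho)}\subset K\subset B_{\infty,1}$, whose Bayes risk is at least $1-\varepsilon$ whenever $\log n\le c_\varepsilon(\rho^2k)^{1/5}$.*

For part (i), we find Gaussian coordinates of which only about $k^{1/5}$ have much influence. The dyadic quantile construction follows Komlós, Major and Tusnády (1975), and the basis is modeled on that of Alpert (1993). The passage from small influences to a small approximating space is in the spirit of Friedgut (1998) and Klivans, O'Donnell and Servedio (2008).

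**Lemma 4.** *For even $d\ge2$, let $\tau_d$ be the increasing map that carries $N(0,1)$ to $\mathrm{Beta}(d/2,d/2)$. Then*

$$0<2\sqrt d\,\tau_d'(g)\le C,\qquad|2\sqrt d\,\tau_d'(g)-1|\le C\big(d^{-1/4}+|\tau_d(g)-\tfrac12|\big).$$

*Proof.* The case $d=2$ is immediate. For $d\ge4$, the variable $z(g)=\sqrt{d-2}\,(2\tau_d(g)-1)$ has a density $e^{-V}$ with

$$V''(z)=\frac{1+x^2}{(1-x^2)^2}\ge1,\qquad x=\frac z{\sqrt{d-2}}.$$

The increasing map from $N(0,1)$ to a density $e^{-V}$ with $V''\ge1$ is 1-Lipschitz (Caffarelli (2000)). Thus $z'\le1$, which proves the upper bounds on $\tau_d'$.

For the lower bound, we may assume $g\ge0$ and $\kappa:=d^{-1/4}+|\tau_d(g)-\frac12|\le1/10$. Put $z=z(g)$ and $T=d^{-1/4}\sqrt{d-2}$. On $[0,z+T]$ we have $V''\le\Lambda:=1+C\kappa^2$. So $V(z+t)-V(z)\le z\Lambda t+(\Lambda t)^2/2$ for $0\le t\le T$.

Let $M(z)=\int_0^\infty e^{-zt-t^2/2}dt$. Equality of the two upper tail probabilities gives

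$$z'(g)=\frac{\int_0^\infty e^{V(z)-V(z+t)}dt}{M(g)}\ge\frac{1-e^{-T^2/2}}\Lambda\cdot\frac{M(z)}{M(g)}\ge1-C\kappa,$$

because $z\le g$ and $M$ is decreasing. □

**Lemma 5.** *There are a diffeomorphism $g\mapsto y(g)$ from $R^k$ onto $(0,\infty)^k$, a grouping of the coordinates, and numbers $t_j$ constant on groups, all depending only on $k$, such that $\sum_j\chi(t_j)\le Ck^{1/5}$ and the following holds.*

*Let $Y$ have density proportional to $e^{-N}$, with $K\in\mathcal K_k$ scaled so that $\mu_1=1$. Let $p_K$ be the density of $g(Y)$ with respect to the standard Gaussian measure $\gamma_k$. Then on each group, the average of $2\int|\partial_jp_K|\,d\gamma_k$ is at most $t_j$.*

*Proof.* **Step 1:** We introduce Gaussian coordinates. Partition $\{1,\dots,k\}$ into intervals $R$ such that $|R|$ is a power of two, $|R|\le\min R$, and each length occurs at most twice. To do so, take the complete intervals $[2^s,2^{s+1})$ and split the remainder according to the binary expansion of its length.

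Bisect each $R$ repeatedly into blocks. For a block $D$ write $d=|D|$ and $s_D=\sum_{i\in D}y_i$. If $d\ge2$, let $D^-$ and $D^+$ be its left and right halves. Define coordinates $\zeta_R$ and $g_D$ by

$$s_R=e^{\zeta_R},\qquad s_{D^+}/s_D=\tau_d(g_D).$$

Up to a constant, Lebesgue measure on the coordinates in $R$ is the product of $s_R^{|R|-1}ds_R$ and the $\mathrm{Beta}(d/2,d/2)$ laws of these ratios. Therefore

$$\log p_K=\text{const}-N(y)+\sum_R\big(|R|\zeta_R+\zeta_R^2/2\big).\tag{9}$$

This function is locally Lipschitz. In any direction, $\int|\partial p_K|\,d\gamma_k=E|\partial\log p_K|$.

**Step 2:** We rotate the coordinates $g_D$. Fix $R$ and put $J=|R|$. Let $e_D$ be the unit vector of the coordinate $g_D$. For a block $B$ of size $b\ge2$, put

$$v_B=\sum_{D\subset B,\ d\ge2}d^{3/2}e_D.$$

If $b\ge4$, then $v_B=b^{3/2}e_B+v_{B^-}+v_{B^+}$ is a sum of three orthogonal vectors. Attach to $B$ two orthonormal vectors in their span that are orthogonal to $v_B$. By induction, the attached vectors together with $v_R/\|v_R\|_2$ form an orthonormal basis. A vector $\psi$ attached to $B$ is supported on the blocks $D\subset B$, and

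$$|\psi_D|\le C(d/b)^{3/2},\qquad\sum_D\psi_Dd^{3/2}=0.\tag{10}$$

The vectors attached to blocks of the same size in the same $R$ form a group. Every other coordinate forms a group by itself.

**Step 3:** We compute the derivative along $\psi$. Let $W=\nabla N(y)$, with increments $w_i$. For a block $D$, let $\bar W_D$ and $c_D$ be the averages of $W_i$ and of $i$ over $D$, with weights $y_i/s_D$. The chain rule gives

$$\partial N/\partial g_D=\tau_d'(g_D)\,s_D\,(\bar W_{D^+}-\bar W_{D^-}).\tag{11}$$

Put $w_*=w_{\min R}$ and $\kappa_B=w_{\min B}-w_{\max B}$. For $D\subset B$, the ratio $(\bar W_{D^+}-\bar W_{D^-})/(c_{D^+}-c_{D^-})$ lies between $w_{\max B}$ and $w_{\max B}+\kappa_B$. Define

$$r_D=2\sqrt d\,\tau_d'(g_D)\cdot\frac{2(c_{D^+}-c_{D^-})}d\in[0,C].$$

Then (11) equals $\frac14\sqrt d\,r_Ds_D\,(w_{\max B}+O(\kappa_B))$. Both parts of (10) now give

$$|\partial_\psi N|\le C\sqrt b\,\kappa_Bs_B+w_*\sum_{D\subset B}|\psi_D|\sqrt d\,\Big|r_Ds_D-\frac dbs_B\Big|.\tag{12}$$

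**Step 4:** We take expectations. By (1), $w_*s_R\le J^{-1}\sum_{i\in R}W_iy_i$. For every nonnegative $h$ as in Lemma 1(iii), it follows that

$$E[w_*s_Rh]\le Eh.\tag{13}$$

Put $\mu=\mu_{\min R}$. By Lemma 1, $\mu/2\le\mu_i\le\mu$ on $R$, and

$$P(s_R<J\mu/4)\le C/J.\tag{14}$$

On a block of size $b$, the means differ by at most $\mu b/J$. So if $a$ is supported on that block and $\sum a_i=0$, then

$$E\Big|\sum a_iY_i\Big|\le C\mu\big(\|a\|_2+\|a\|_1b/J\big).\tag{15}$$

Consider the first term of (12). Over the blocks of size $b$ we have $\sum\kappa_B\le w_*$ and

$$E\max_Bs_B\le b\mu+\Big(\sum_B\operatorname{Var}s_B\Big)^{1/2}\le\mu(b+C\sqrt J).$$

By (13) and (14),

$$\sum_BE[\kappa_Bs_B]\le E\max_B(s_B/s_R)\le C(b/J+J^{-1/2}).$$

Averaged over the $J/b$ blocks, the first term of (12) thus has mean at most $C(b^{5/2}/J^2+(b/J)^{3/2})$.

For the second term, let $i_\pm$ be the midpoint of $D^\pm$. Lemma 4 and the inequality $s_D\le2s_{D^\pm}+|s_{D^+}-s_{D^-}|$ give

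$$|r_D-1|\,s_D\le C\Big(d^{-1/4}s_D+|s_{D^+}-s_{D^-}|+\sum_\pm\Big|\sum_{i\in D^\pm}\frac{i-i_\pm}d\,y_i\Big|\Big).$$

Apply (15) to the three linear forms inside absolute values. Apply it also to $s_D-(d/b)s_B$, whose coefficients have $\|a\|_2\le\sqrt d$ and $\|a\|_1\le2d$. This yields

$$E|r_Ds_D-(d/b)s_B|\le C\mu d\,(d^{-1/4}+b/J).$$

The function $h=|r_Ds_D-(d/b)s_B|/s_R$ is bounded by $C$ and is unchanged by scaling. By (14), $Eh\le C(d/J)(d^{-1/4}+b/J)$. By (10) and (13), the second term of (12) has mean at most

$$C\sum_{d=2,4,\dots,b}\frac bd\Big(\frac db\Big)^{3/2}\sqrt d\;\frac dJ\Big(d^{-1/4}+\frac bJ\Big)\le C\Big(\frac{b^{5/4}}J+\frac{b^{5/2}}{J^2}\Big).$$

With $M=J/b$, the group average of $E|\partial_\psi N|$ is therefore at most

$$C\big[(J^{1/5}/M)^{5/4}+(J^{1/5}/M)^{5/2}\big].$$

The group has $2M$ members. By (3), these groups contribute at most $C\sum_R|R|^{1/5}\le Ck^{1/5}$ to $\sum\chi(t_j)$.

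**Step 5:** There remain $O(\log k)$ coordinates. Along $v_R/\|v_R\|_2$, (11) bounds the derivative by $C\sqrt J\,w_*s_R$, which has mean at most $C\sqrt J$ by (13). Along $\zeta_R$, (9) and Lemma 1(iii) give the bound $2J+E|\log s_R|$. This is at most $Ck$, since $Es_R\le k$ and each $Y_i$ has density at most $k$. Taking $t_j=Ck$ for these coordinates adds $O(\log^2k)$ to $\sum\chi(t_j)$. □

*Proof of Theorem 2(i).* **Step 1:** We construct a finite net. Expand $f_K=\sqrt{p_K}$ in the orthonormal Hermite basis of $L^2(\gamma_k)$. Let $\alpha$ be a random multi-index whose probabilities are the squared coefficients.

We use the Gaussian rotation argument; see Ledoux (1994). Let $G$ have law $\gamma_k$. Obtain $G^s$ by replacing $G_j$ with $G_j\cos s+G'\sin s$, where $G'$ is an independent standard normal variable. The derivative of that coordinate in $s$ is standard normal and independent of $G^s$. Hence

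$$2E\big[1-(\cos s)^{\alpha_j}\big]=E\big(f_K(G)-f_K(G^s)\big)^2\le E|p_K(G)-p_K(G^s)|\le s\int|\partial_jp_K|\,d\gamma_k.$$

Taking $s=r^{-1/2}$ and using $(\cos s)^r\le e^{-1/2}$, we get $P(\alpha_j\ge r)\le2r^{-1/2}\int|\partial_jp_K|\,d\gamma_k$.

By Lemmas 2 and 5, all the $f_K$ lie within $\sqrt\eta$ of one subspace of dimension $D\le\exp(Ck^{1/5}/\eta)$. Cover the unit ball of this subspace by balls of radius $\sqrt\eta$, and choose one body for each ball that contains the projection of some $f_K$. We obtain a family $\mathcal N$ of at most $(3/\sqrt\eta)^D$ bodies such that every $f_K$ is within $4\sqrt\eta$ of $f_{K'}$ for some $K'\in\mathcal N$. The corresponding laws are within $4\sqrt\eta$ in total variation.

**Step 2:** We estimate the shape. Let $Q_K$ be the law of the direction of $Y$. Under either law in Lemma 1, its density is proportional to $N^{-k}$, so it does not depend on the scale of $K$. For bodies of equal volume, polar coordinates show that $\ell(K,K')$ equals the total variation distance between $Q_K$ and $Q_{K'}$.

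Apply the minimum distance estimate of Yatracos (1985), with candidates $Q_{K'}$, $K'\in\mathcal N$, to the directions in the first half of the sample. Its expected total variation error is at most three times that of the best candidate plus $C\sqrt{\log(2|\mathcal N|)/n}$; see Devroye and Lugosi (2001), Chapters 6 and 7.

Let $\tilde K$ be the selected body, scaled to volume one. Put $v=\lambda(K)$ and $e_0=\ell(v^{1/k}\tilde K,K)$. Then

$$Ee_0\le12\sqrt\eta+C\sqrt{\log(2|\mathcal N|)/n}.$$

**Step 3:** We estimate the size. Let $\hat v$ be twice the median of the values $\|X_i\|_{\tilde K}^k$ in the second half of the sample, and put $\hat K=\hat v^{1/k}\tilde K$. Given $\tilde K$, the law of these values is within $e_0$ of the uniform law on $[0,v]$. Their empirical distribution function has a uniform error $e_1$ with $Ee_1\le C/\sqrt n$. If $e_0+e_1<1/2$, then $|\hat v/v-1|\le2(e_0+e_1)$. In every case, $\ell(\hat K,K)\le3(e_0+e_1)$. Taking $\eta=c\varepsilon^2$ proves the claim. □

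Part (ii) and the example of Section 3.3 use a common family of perturbations. Put $\omega(t)=t-t^2/4$ for $0\le t\le2$, and $\omega(t)=1$ for $t\ge2$. For a large integer $J\le k$ and $1\le m\le\sqrt J$, put $b=\lfloor J/m\rfloor$ and

$$\varphi_{l,i}=\varphi\Big(\frac{i-1/2}b-l+1\Big),\qquad\sigma^2=\sum_i\varphi_{1,i}^2,\qquad U_l(z)=\frac1\sigma\sum_i\varphi_{l,i}z_i\quad(1\le l\le m).$$

Here $\varphi$ is the antisymmetric function fixed in Step 1 of the proof of Theorem 1(ii), and $\sigma^2$ is of order $J/m$. The statistic $U_l$ depends only on the $l$th block of $b$ coordinates. Reversing that block changes its sign.

**Lemma 6.** *There is an absolute constant $c_1>0$ for which the following hold for all $\theta\in\{-1,1\}^m$.*

(i) *If $v$ is $C^2$ on $[0,1]$ with $|v|,|v'|,|v''|\le2$, then the vector with entries*

$$\omega(i/J)+c_1m^{-2}v(i/J)\sum_l\theta_l\varphi_{l,i}$$

*belongs to $\mathcal C$. The second term is taken to be zero for $i>J$.*

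(ii) *Let $\nu$ be the law of $k$ independent standard exponential variables $z_i$. For $0<\eta\le1$,*

$$\nu(\langle\theta,U\rangle>\eta m)\le e^{-c\eta^2m},\qquad\nu(\|U\|_1\le2\eta m)\le(11\eta)^m.$$

*Proof.* As a function of $t=i/J$, the perturbation is supported inside $(0,1)$, and its first two derivatives are $O(c_1)$. On that interval $\omega'\ge1/2$ and $\omega''=-1/2$. The sum is thus concave and nondecreasing, and it vanishes at zero. This proves (i).

Under $\nu$, the $U_l$ are independent, symmetric and log-concave, with variance one. The first bound in (ii) is Bernstein's inequality. The joint density is at most one, so the second probability is at most $(4\eta m)^m/m!\le(11\eta)^m$. □

*Proof of Theorem 2(ii).* We intersect many random constraints, as in Nazarov (2003), Klivans, O'Donnell and Servedio (2008), and Eldan (2011). Fix a small $\delta>0$ and put $\eta=\delta^2/24$.

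**Step 1:** Take $J=k$ and $W_i^0=1+\rho\,\omega(i/k)$. Let $Q$ be the uniform law on $K_0=\{x:\langle W^0,y\rangle\le1\}$. Under $Q$, the vector with entries $z_i=kW_i^0y_i$ is uniform on the simplex $\sum z_i\le k$. Its density with respect to $\nu$ is at most $k!\,e^kk^{-k}\le e\sqrt k$.

Put $\beta=c_1\rho\sigma/m^2$, which is of order $\rho\sqrt k\,m^{-5/2}$. Choose $m=\lfloor c_\delta(\rho^2k)^{1/5}\rfloor$ so that $\beta\eta\ge\log(1/\eta)$. Note that $m/\log k\to\infty$. Define

$$A_\theta=\Big\{x\in K_0:\sum z_i+\beta(\langle\theta,U\rangle-\eta m)\le k\Big\}.$$

Lemma 6(i), with $v=1+\rho\omega$, shows that $\sum z_i+\beta\langle\theta,U\rangle=k\langle W^\theta,y\rangle$ for some $W^\theta\in\mathcal C$ with entries in $[1,1+\rho]$. Since $\sum y_i=\|x\|_\infty$, every intersection of sets $A_\theta$ belongs to $\mathcal K_k$ and lies between the two stated cubes.

**Step 2:** We choose the number of constraints. Let $K_t$ be the intersection of $t$ sets $A_\theta$ with independent uniform indices. Let $q(x)$ be the fraction of indices $\theta$ with $x\notin A_\theta$, and put

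$$V(t)=EQ(K_t)=\int(1-q)^t\,dQ.$$

By Lemma 6(ii), $V(t)\ge1-te\sqrt k\,e^{-c\eta^2m}$.

If $q(x)=0$, taking $\theta$ to be the signs of $U$ shows that $\|U\|_1\le2\eta m$ or $\sum z_i\le k-\beta\eta m$. If $q(x)>0$, then $q(x)\ge2^{-m}$. For large $k$, therefore,

$$V(4^m)\le e\sqrt k\,(11\eta)^m+\eta^m+e^{-2^m}\le(12\eta)^m<\delta^{2m}V(1).$$

So there is a smallest power of two $t<4^m$ with $V(2t)\le\delta V(t)$. It satisfies $t\ge e^{c_\delta m}$ and $V:=V(t)\ge\delta^{2m}/2$. Our prior is the law of $K_t$.

**Step 3:** We show that a fixed set is very unlikely to approximate $K_t$. Let $M$ be the power of two in $[k,2k)$, and put $G=\{x\in K_0:q(x)\le M/t\}$. By the minimality of $t$,

$$Q(G)\le4V(t/M)\le k^{C_\delta}V.$$

Also, $EQ(K_t\setminus G)\le e^{-k}=o(V)$.

The block reversals preserve the law of $z$ and the function $q$, and they permute the $A_\theta$ transitively. So for every $\theta$,

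$$Q(G\setminus A_\theta)=\int_Gq\,dQ\le k^{C_\delta}V/t.$$

By bounded differences, for each fixed measurable $A\subset K_0$,

$$P\big(|Q(K_t\cap G\cap A)-EQ(K_t\cap G\cap A)|>\delta V\big)\le e^{-\sqrt t}.\tag{16}$$

Taking $A=K_0$ and using Markov's inequality, we see that the event

$$\mathcal E=\{Q(K_t)\ge V/2,\ Q(K_t\setminus G)\le\delta V\}$$

has probability $1-o(1)$. By the Cauchy–Schwarz inequality, $EQ(K_t\cap A)\le\sqrt{Q(A)V(2t)}\le\sqrt{\delta Q(A)V}$. On $\mathcal E$, outside the event in (16), it follows that

$$1-\ell(A,K_t)\le\sqrt{2\delta}+4\delta.\tag{17}$$

**Step 4:** We may assume that $\hat K\subset K_0$, since intersecting with $K_0$ cannot increase the loss. On $\mathcal E$, the sample has density at most $(2/V)^n$ with respect to $Q^n$. The probability that $\mathcal E$ holds and (17) fails for $A=\hat K$ is thus at most $(2/V)^ne^{-\sqrt t}$. This is $o(1)$ for $n\le t^{1/3}$. The Bayes risk is at least $1-\sqrt{2\delta}-4\delta-o(1)$, and we choose $\delta$ small in terms of $\varepsilon$. □

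### 3.3. Sample complexity of combined estimate

One might hope that $H_n$ has the right shape long before it has the right volume. The following example shows that this can fail throughout the range $\log n\le ck^{1/3}$.

**Theorem 3.** *Let $0<\varepsilon<1$ and $k\ge k_\varepsilon$. There is a polytope $K\in\mathcal K_k$ such that, for every $n\le\exp(c_\varepsilon k^{1/3})$,*

$$E\inf_{s>0}\ell(sH_n,K)\ge1-\varepsilon.$$

The body is the intersection of an $L_1$ ball with the ball of a norm that depends only on a small proportion of the largest coordinates. The hull falls far short of the second constraint. A dilation large enough to repair this makes the volume much too large.

*Proof.* By taking $c_\varepsilon$ small and $k$ large, we can make $\Delta$ exceed any given constant. By Theorem 1(i), there is $A=A_\varepsilon\ge1$, independent of $K$, such that

$$P\big(\lambda(H_n)\ge e^{-A\Delta}\lambda(K)\big)\ge1-\varepsilon/4.\tag{18}$$

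**Step 1:** We construct $K$. Let $0<\gamma\le1/3$ be a constant to be chosen, and put $J=\lfloor\gamma k\rfloor$. Define

$$W_i^1=\omega(i/J),\qquad W_i^2=i/J,\qquad r_i=\frac{W_i^1}{W_i^1+W_i^2},\qquad a=\sum_ir_i,$$

$$K=\{x:\langle W^1,y\rangle\le a,\ \langle W^2,y\rangle\le k-a\}.$$

Both weight vectors lie in $\mathcal C$, so $K$ is a polytope in $\mathcal K_k$. We have $r_i\ge3/7$ for $i\le J$, and $r_i\le(1+i/J)^{-1}$ for all $i$. Hence

$$3J/7\le a\le J\log(1+k/J).\tag{19}$$

**Step 2:** We describe the uniform law on $K$. Put $z_i=(W_i^1+W_i^2)y_i$. The slacks in the two constraints are

$$\xi_1=\sum r_i(1-z_i),\qquad\xi_2=\sum(1-r_i)(1-z_i).$$

Since $\xi_1+\xi_2=k-\sum z_i$, the uniform law of $z$ has density

$$Z^{-1}e^{-\xi_1-\xi_2}\,\mathbf 1\{\xi_1\ge0,\ \xi_2\ge0\}$$

with respect to $\nu$, where $Z$ is a normalizing constant.

Under $\nu$, the pair $(\xi_1,\xi_2)$ is centered and log-concave, with covariance $\Sigma=\sum_i(r_i,1-r_i)^{\top}(r_i,1-r_i)$. For $i\le J$ we have $r_i-r_{i+2J}\ge3/7-1/3$. So the eigenvalues of $\Sigma$ lie between $cJ\ge1$ and $k$. The density of the pair is then at most $C/\sqrt{\det\Sigma}$ everywhere, and at least $c/\sqrt{\det\Sigma}$ on the disc of radius $1/9$. Thus $Z\ge c/\sqrt{\det\Sigma}\ge c/k$.

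Consequently the uniform law of $z$ has density at most $Ck$ with respect to $\nu$, and under it

$$P(\xi_1>t)\le Ce^{-t}\qquad(t\ge0).\tag{20}$$

**Step 3:** We show that small dilations miss most of $K$. Take $m=\lceil CL\rceil$, with $C$ a large absolute constant. Lemma 6(i), with $v(t)=\omega(t)+t$, provides vectors $W^\theta\in\mathcal C$ such that

$$\langle W^\theta,y\rangle=a-\xi_1+\beta\langle\theta,U(z)\rangle,\qquad\beta=c_1\sigma/m^2.$$

Put $G=\beta m/20$. Then $c\sqrt\gamma\,\Delta\le G\le a$.

Let $X$ be a fresh uniform point of $K$, and let $\theta$ be the signs of its statistics $U_l$. Apply Lemma 6(ii) with $\eta=1/20$, together with Step 2. Except with probability

$$Ce^{-G/2}+Ck(n+1)e^{-cm}=Ce^{-G/2}+o(1),$$

the norm $\langle W^\theta,y\rangle$ is at most $a+G$ at every observation, hence on all of $H_n$, and is at least $a+3G/2$ at $X$.

Put $s_0=1+G/(5a)$. Since $s_0(a+G)<a+3G/2$, the point $X$ then lies outside $s_0H_n$. The sets $sH_n$ increase with $s$, so

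$$E\sup_{s\le s_0}\big(1-\ell(sH_n,K)\big)\le P(X\in s_0H_n)\le Ce^{-c\sqrt\gamma\,\Delta}+o(1).\tag{21}$$

**Step 4:** We show that the remaining dilations are too large. By (19),

$$k\log s_0\ge\frac{kG}{10a}\ge\frac{c\,\Delta}{\sqrt\gamma\,\log(1/\gamma)}.$$

Choose $\gamma=\gamma_\varepsilon$ so small that the right side is at least $2A\Delta$. On the event in (18), every $s\ge s_0$ gives $\lambda(sH_n)\ge e^{A\Delta}\lambda(K)$, and hence $1-\ell(sH_n,K)\le e^{-\Delta}$. Together with (21), this gives

$$E\sup_{s>0}\big(1-\ell(sH_n,K)\big)\le\varepsilon/4+e^{-\Delta}+Ce^{-c\sqrt\gamma\,\Delta}+o(1).$$

The right side is at most $\varepsilon$ when $c_\varepsilon$ is small and $k$ is large. □

## 4. Discussion

### 4.1. Comparison of the estimates

For fixed $0<\varepsilon<1$ and $k\to\infty$, Table 1 gives the least sample size at which the worst-case risk over $\mathcal K_k$ is at most $\varepsilon$. The upper bound in the second row follows by taking $s=1$.

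Table 1: Sample sizes, with implied constants depending on $\varepsilon$.

| Estimate | Sample size |
|---|---|
| ML estimate $H_n$ | $\exp(\Theta(k^{1/3}))$ |
| Best dilation of $H_n$, chosen with knowledge of $K$ | $\exp(\Theta(k^{1/3}))$ |
| Minimax, or Bayes under the worst prior | $\exp(\Theta(k^{1/5}))$ |

The estimate in Theorem 2(i) also treats shape and volume separately, so that idea of Tsai and DasGupta (2004) remains useful in the larger model. The loss in efficiency comes from using the ML estimate for the shape. Our results concern maximum likelihood over all of $\mathcal K_k$ and do not contradict their findings for two parameters.

The freedom from the curse of dimensionality is more fragile. By Theorem 2(ii), allowing symmetric convex departures from the cube by a factor of only $1+k^{-1/3}$ already forces $\exp(c_\varepsilon k^{1/15})$ observations on every method.

### 4.2. Remaining questions

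We have not determined the sharp dependence on $\varepsilon$, and the estimate in Theorem 2(i) is not computationally practical. Theorem 3 is a worst-case statement. It leaves open how much dilation helps when the true body is an $L_p$ ball. We have also not determined the sample size needed to estimate only the volume of a body in $\mathcal K_k$.
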